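# Freeze, Then Mirror: A Short Proof That Regularized Gradient Flow Is a Time-Dependent Mirror Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicit regularization changes the implicit bias of overparameterized models. Jacobs, Zhou and Burkholz (2025) made this precise: if a regularizer commutes with a reparameterization, regularized gradient flow is a mirror flow with a time-dependent Legendre function. Their proof invokes the equivalence theorem of Li et al. (2022) in one extra dimension and then eliminates the extra variable. We give a short proof from first principles that neither invokes this theorem nor eliminates a variable. The idea is to freeze the accumulated regularization before passing to the convex conjugate. The argument yields a formula for the Legendre function and needs no rank condition on the regularizer.

## 1. Introduction

The solution found by training depends both on the penalty added to the loss and on the way the model is parameterized. The two meet in the problem

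$$\min_{w\in M} f(g(w))+\alpha h(w), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is a loss, $g:M\to\mathbb R^n$ is a reparameterization on a manifold $M$, and $h:M\to\mathbb R$ is an explicit regularizer such as weight decay. With a schedule $\alpha_t$ in place of $\alpha$, training follows the gradient flow

$$dw_t=-\big(\nabla_w f(g(w_t))+\alpha_t\nabla_w h(w_t)\big)\,dt,\qquad w_0=w_{\rm init}. \tag{2}$$

The main theorem of Jacobs et al. (2025, Theorem 3.6) describes the effective parameter $x_t=g(w_t)$. If $(g,h)$ is regular and commuting, and its flows satisfy a domain assumption, then there are Legendre functions $R_a$, independent of $f$, with

$$d\nabla R_{a_t}(x_t)=-\nabla f(x_t)\,dt,\qquad a_t=-\int_0^t\alpha_s\,ds. \tag{3}$$

The known proof has two layers. The first is Theorem 4.9 of Li et al. (2022), which constructs a dual potential $Q$ and conjugates it in all $n+1$ variables. This gives a Legendre function $R(x,y)$ with $y=h(w)$. The second layer removes $y$. It solves $\partial_yR(x,y)=a$, differentiates the solution implicitly, proves that a Schur complement is positive definite, integrates to obtain $R_a$, and examines the boundary of the new domain.

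Our starting point is that the second layer only undoes part of the first. The number $a$ is already an argument of $Q$. We can therefore leave it fixed and conjugate in the other $n$ arguments, which range over a box $U$:

$$R_a(x)=\sup_{\mu\in U}\ \big\{\langle\mu,x\rangle-Q(\mu,a)\big\}. \tag{4}$$

The Hessian of $Q(\cdot,a)$ is the Gram matrix of $\nabla g_1,\dots,\nabla g_n$, so its positivity is immediate, and the second layer disappears.

**Contributions:**

- We prove the theorem in three short steps, using only textbook calculus and ODE theory (Theorem 3.4). The complete argument, including its convex analysis, is in Appendix A.
- The same proof needs regularity of $g$ alone, rather than of $(g,h)$, and it covers every locally integrable schedule.
- We cover the domain assumption as originally stated, and also flows that blow up in finite time. For the latter we add a mild boundedness condition, without which the theorem is false (Appendix B).

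## 2. Related Work

**Implicit Bias and Mirror Flow.** Mirror flow descriptions of reparameterized training appear in Woodworth et al. (2020) and Amid and Warmuth (2020). Li et al. (2022) developed the general theory of commuting parameterizations, and we owe our building blocks to them. These are the composed flow $\psi$, its box-shaped domain (their Lemma 3.6), the representation of trajectories through $\psi$ (Lemma 4.7), and the dual potential (Lemma 4.8). Eq. (10) below is the standard energy estimate for gradient flows, and as we recall, it plays the same role in their argument. We prove each of these facts in the form we need. Vega et al. (2026) study reparameterizations that become mirror flows only after a change of time.

**Time-Dependent Potentials.** A potential that moves during training arises from gradient noise in Pesme et al. (2021), and from weight decay on $m\odot w$ in Jacobs and Burkholz (2025). The general theorem is due to Jacobs et al. (2025) and is restated in Jacobs et al. (2026, Theorem C.6). We know of no other proof of it. The closest precedent for Eq. (4) is the treatment of quadratic reparameterizations in Jacobs et al. (2025). There, a dual potential $Q_a$ is given in closed form, and regularization is recognized as a linear transformation of the initialization. We show that this viewpoint proves the general theorem.

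**Classical Tools.** Lemma A.2 is a smooth case of Legendre duality (Rockafellar, 1970, Theorem 26.5). The invariance of a vector field under a commuting flow is also classical (Lee, 2013, Chapter 9). Both proofs take a few lines, so we include them.

## 3. Theory: Regularization as a Frozen Dual Variable

We first fix the setting, then state the main result, and finally interpret it geometrically.

### 3.1 Preliminaries

Let $M$ be a smooth submanifold of $\mathbb R^D$. Gradients on $M$ refer to the induced metric, and $\partial$ denotes the Jacobian. We write $G=(g,h):M\to\mathbb R^{n+1}$ and $X_i=\nabla G_i$. Throughout, $f$ is $C^1$ and $\alpha$ is locally integrable. A solution of Eq. (2) is a locally absolutely continuous curve $w:[0,T)\to M$, with $T\le\infty$, that satisfies the equation almost everywhere.

**Definition 3.1** (Regular and commuting; Li et al., 2022). The map $g$ is *regular* if $X_1,\dots,X_n$ are linearly independent at every point. The map $G$ is *commuting* if it is $C^2$ and $\partial X_j\,X_i=\partial X_i\,X_j$ on $M$ for all $i,j\in[n+1]$.

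**Definition 3.2** (Legendre function; Li et al., 2022). A convex function $R:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is *Legendre* if it is differentiable and strictly convex on the nonempty set $\operatorname{int}\operatorname{dom}R$, and $\|\nabla R(x_k)\|\to\infty$ whenever points $x_k$ of this set converge to a boundary point of $\operatorname{dom}R$.

Let $\phi_i^t$ be the flow of $X_i$. The *lifetime* $I_i(w)$ is the maximal open interval of times for which $\phi_i^t(w)$ exists. Earlier work uses the flow of $-X_i$, which makes no difference to the next assumption.

**Assumption 3.3.** For all $w\in M$ and $i,j\in[n+1]$:

- (i) $\|\phi_i^t(w)\|\to\infty$ as $t$ tends to a finite endpoint of $I_i(w)$.
- (ii) If $i\ne j$ and $s,t\in\mathbb R$, then $\phi_i^s\circ\phi_j^t(w)$ exists exactly when $\phi_j^t\circ\phi_i^s(w)$ does.

In addition:

- (iii) Either (ii) also holds whenever $i=j$, or $X_1,\dots,X_n$ are bounded on bounded subsets of $M$.

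The assumption of Jacobs et al. (2025, Assumption A.6), taken from Li et al. (2022, Assumption 3.5), consists of (i) together with (ii) for all pairs $i,j$. This is the first alternative in (iii), so **their assumption implies ours**.

The case $i=j$ forces all lifetimes to equal $\mathbb R$ (see the proof of Lemma A.1), whereas Li et al. intend to allow blow-up in finite time. One may therefore prefer to read their condition for distinct indices only. The second alternative in (iii) serves this reading. It is automatic if $M$ is closed, or if $g$ is the restriction of a $C^1$ map on $\mathbb R^D$, such as a polynomial. Some condition of this kind is unavoidable: Appendix B shows that (i) and (ii) alone do not imply the theorem.

### 3.2 Main Result

Set $J_i=I_i(w_{\rm init})$, $U=J_1\times\dots\times J_n$ and $A=J_{n+1}$. For $\theta=(\mu,a)\in U\times A$, let

$$\psi(\theta)=\phi_1^{\theta_1}\circ\dots\circ\phi_{n+1}^{\theta_{n+1}}(w_{\rm init}),\qquad Q(\theta)=\int_0^1\big\langle\theta,G(\psi(s\theta))\big\rangle\,ds. \tag{5}$$

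**Theorem 3.4.** *Let $(g,h)$ be commuting and satisfy Assumption 3.3, and let $g$ be regular. Then Eqs. (4) and (5) define a Legendre function $R_a$ for every $a\in A$, which depends only on $g$, $h$ and $w_{\rm init}$. For every loss $f$, schedule $\alpha$ and solution $w_t$ of Eq. (2), we have $a_t\in A$, $x_t\in\operatorname{int}\operatorname{dom}R_{a_t}$, and*

$$\nabla R_{a_t}(x_t)=\mu_t:=-\int_0^t\nabla f(x_s)\,ds. \tag{6}$$

*In particular, $x_t$ follows the mirror flow (3) from $x_0=g(w_{\rm init})$.*

Proof. The details are in Appendix A. There are three steps: 1) Commutation gives $\partial_j\psi=X_j\circ\psi$. 2) Hence $w_t$ and $\psi(\mu_t,a_t)$ solve the same ODE, and so they coincide. 3) The Jacobian of $G\circ\psi$ is a Gram matrix, so $g(\psi(\cdot,a))$ is the gradient of the strictly convex function $Q(\cdot,a)$. Its inverse is $\nabla R_a$, which gives Eq. (6).

If $(g,h)$ is regular, then so is $g$. Theorem 3.4 therefore contains Theorem 3.6 of Jacobs et al. (2025).

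### 3.3 Geometric Interpretation

For fixed $a$, the set $\psi(U,a)$ is an $n$-dimensional sheet in parameter space. Its induced metric in the coordinates $\mu$ is $\nabla^2_\mu Q(\mu,a)$. The loss moves $w_t$ within a sheet, and only the regularizer changes the label $a$. The mirror map $\nabla R_a$ recovers the coordinate $\mu$ on the current sheet from $x$.

This picture also explains the Schur complement in the original proof. When $(g,h)$ is regular, the joint Hessian $\nabla^2R$ is the inverse of $\nabla^2Q$. Its Schur complement is then the inverse of the block $\nabla_\mu^2Q$, with which we work from the start.

## 4. Analysis: Reading Off the Effects of Regularization

Jacobs et al. (2025) distinguish three effects of regularization: on the type of bias, on its position, and on the range of $\nabla R_a$. Their convergence result also assumes that $R_a$ is nonincreasing in $a$, which they call contracting. Eq. (4) addresses all four. Let $w^a=\phi_{n+1}^a(w_{\rm init})$ be the point reached by following the regularizer alone.

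**Corollary 4.1.** *In the setting of Theorem 3.4:*

- *Type of bias: up to an additive constant, $R_a$ is the unregularized potential $R_0$ for the initialization $w^a$.*
- *Positional bias: $R_a$ is minimized at $g(w^a)$.*
- *Range: the range of $\nabla R_a$ is $U$ for every $a\in A$.*
- *Contraction: if $h\ge0$, then $a\mapsto R_a(x)$ is nonincreasing for every $x$.*

Proof. By Lemma A.1(a), the initializations $w^a$ and $w_{\rm init}$ have the same box $U$. The map $\psi(\cdot,0)$ of the former is the map $\psi(\cdot,a)$ of the latter. The two dual potentials thus have the same gradient in $\mu$, which proves the first claim. The next two hold because $\nabla R_a$ is the inverse of $\mu\mapsto g(\psi(\mu,a))$. The last follows from Eq. (4) and $\partial_aQ=h\circ\psi\ge0$. $\square$

**The Reparameterization $u\odot u$.** Take $M=(0,\infty)^n$, $g(u)=u\odot u$ and weight decay $h(u)=\|u\|^2$. Since $h=\sum_ig_i$, the pair $(g,h)$ is not regular, but Theorem 3.4 applies. Here $\psi_i(\mu,a)=e^{2(\mu_i+a)}u_{0,i}$, and Eq. (4) gives the time-dependent entropy

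$$R_a(x)=\frac14\sum_{i=1}^n\Big(x_i\log\frac{x_i}{x_{0,i}}-x_i+x_{0,i}\Big)-a\sum_{i=1}^nx_i,\qquad x\in[0,\infty)^n.$$

**The Reparameterization $u^4-v^4$.** For this model with $h=u^4+v^4$, Jacobs et al. (2025) find a shrinking range by direct computation. This does not conflict with Corollary 4.1. For $u,v>0$, the lifetime of the flow of $\nabla g$ ends at $1/(8u^2)$, and the flow of $\nabla h$ changes $u$. Condition (ii) therefore fails, and the example lies outside both their theorem and ours.

## 5. Discussion

The time-dependent mirror flow theorem is no harder than its unregularized counterpart, provided that the accumulated regularization is kept as a dual variable. One potential and one conjugation suffice. The resulting formula shows that a commuting regularizer acts on the implicit bias by moving the initialization along its own gradient flow. A natural next step is to use Eq. (4) with domains that vary with $a$, as range shrinking requires.

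## Appendix A. Proofs of Section 3

We use four textbook facts:

- The flow of a $C^1$ vector field is defined on an open subset of $\mathbb R\times M$ and is $C^1$ there. Its Jacobian solves the variational equation.
- A $C^1$ map $F$ with symmetric Jacobian on an open box containing $0$ is the gradient of $\theta\mapsto\int_0^1\langle\theta,F(s\theta)\rangle\,ds$ (Poincaré lemma).
- An injective $C^1$ map with invertible Jacobian on an open subset of $\mathbb R^n$ has an open image and a $C^1$ inverse.
- A convex function is locally Lipschitz on the interior of its domain.

The first lemma extracts what we need from the assumption.

**Lemma A.1.** *Under Assumption 3.3:*

*(a) $I_i(\phi_j^t(w))=I_i(w)$ for $i\neq j$ and $t\in I_j(w)$.*

*(b) For every bounded $B\subset M$ there is $\varepsilon>0$ with $(-\varepsilon,\varepsilon)\subset I_i(w)$ for all $w\in B$ and $i\le n$.*

Proof. (a) Condition (ii) gives $I_i(\phi_j^t(w))\subset I_i(w)$. Flowing back by $\phi_j^{-t}$ gives the reverse inclusion.

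(b) If (ii) holds for $i=j$, then so does (a). It then reads $I_i(w)-t=I_i(w)$ for all $t\in I_i(w)$, so $I_i(w)=\mathbb R$. Otherwise, let $C>0$ bound $\|X_1\|,\dots,\|X_n\|$ within distance $1$ of $B$. By (i), a trajectory from $B$ cannot end before it leaves this neighborhood, so $\varepsilon=1/C$ works. $\square$

**Lemma A.2.** *Let $U\subset\mathbb R^n$ be nonempty, open and convex. Let $q\in C^2(U)$ satisfy $\nabla^2q\succ0$, and suppose that $\|\nabla q(\mu)\|\to\infty$ whenever $\mu$ converges to a boundary point of $U$. Then $R(x)=\sup_{\mu\in U}\{\langle\mu,x\rangle-q(\mu)\}$ is Legendre, and $\nabla R:\operatorname{int}\operatorname{dom}R\to U$ is the inverse of $\nabla q$.*

Proof. By strict convexity $\nabla q$ is injective, so it has a $C^1$ inverse $m$ on the open set $V=\nabla q(U)$. For $x\in V$, the supremum is attained at the critical point $m(x)$. Differentiating $R(x)=\langle m(x),x\rangle-q(m(x))$ gives $\nabla R=m$ and $\nabla^2R=(\nabla^2q\circ m)^{-1}\succ0$ on $V$.

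Let $x_k\in V$ converge to a boundary point $x$ of $V$. An accumulation point of $m(x_k)$ in $U$ would put $x$ in $V$, and one on the boundary of $U$ would make $x_k$ unbounded. Hence $\|\nabla R(x_k)\|\to\infty$. Since $R$ is convex, it is locally Lipschitz on the connected set $\operatorname{int}\operatorname{dom}R\supset V$. This set therefore contains no boundary point of $V$, so it equals $V$. $\square$

**Proof of Theorem 3.4.**

*1) Coordinates.* By Lemma A.1(a), only the $i$-th factor in Eq. (5) changes the $i$-th lifetime. Thus $\psi$ is defined and $C^1$ on $U\times A$, and

$$I_i(\psi(\theta))=J_i-\theta_i. \tag{7}$$

By commutation, $v(t)=X_j(\phi_i^t(w))$ solves the variational equation $\dot v=\partial X_i(\phi_i^t(w))\,v$. Hence $\partial\phi_i^t(w)\,X_j(w)=X_j(\phi_i^t(w))$. Differentiating the $j$-th factor of $\psi$ produces $X_j$, and each factor to its left carries $X_j$ to $X_j$. Therefore

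$$\partial_j\psi=X_j\circ\psi,\qquad j\in[n+1]. \tag{8}$$

*2) Trajectory.* With $\theta_t=(\mu_t,a_t)$, Eq. (2) says that $w_t$ solves

$$\dot z_t=\sum_{j=1}^{n+1}\dot\theta_{t,j}\,X_j(z_t),\qquad z_0=w_{\rm init}.$$

Regard the locally integrable coefficients $\dot\theta_{t,j}$ as given. The fields are $C^1$, so this ODE has at most one solution by Grönwall's inequality. By Eq. (8), $\psi(\theta_t)$ is a solution, so $w_t=\psi(\theta_t)$ until $\theta_t$ first leaves $U\times A$.

Suppose that this happens at a time $\tau<T$. By Eq. (7), an endpoint of some $I_i(w_t)$ tends to $0$ as $t\uparrow\tau$. This is impossible, because the flows exist for a uniform time near $w_\tau\in M$. Thus $\theta_t\in U\times A$ and $w_t=\psi(\mu_t,a_t)$ for all $t<T$.

*3) Potential.* By Eq. (8),

$$\partial_j(G_i\circ\psi)=\langle X_i,X_j\rangle\circ\psi. \tag{9}$$

This is symmetric in $i$ and $j$, so $\nabla Q=G\circ\psi$. Fix $a\in A$ and let $q=Q(\cdot,a)$. Then $\nabla q(\mu)=g(\psi(\mu,a))$, and $\nabla^2q$ is the Gram matrix of $X_1,\dots,X_n$. It is positive definite because $g$ is regular.

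By Eqs. (8) and (9), the curve $s\mapsto\psi(s\mu,a)$ has squared speed $\mu^T\nabla^2q(s\mu)\,\mu$. The Cauchy–Schwarz inequality gives

$$\|\psi(\mu,a)-\psi(0,a)\|^2\le\int_0^1\mu^T\nabla^2q(s\mu)\,\mu\,ds=\langle\mu,\nabla q(\mu)-\nabla q(0)\rangle. \tag{10}$$

If $\mu$ converges to a boundary point of $U$, then $\psi(\mu,a)$ eventually leaves every bounded set, by Eq. (7) and Lemma A.1(b). Eq. (10) then forces $\|\nabla q(\mu)\|\to\infty$.

By Lemma A.2, $R_a$ is Legendre and $\nabla R_a$ is the inverse of $\mu\mapsto g(\psi(\mu,a))$. Its construction involves only $g$, $h$ and $w_{\rm init}$. Step 2 gives $x_t=g(\psi(\mu_t,a_t))$, and hence $\nabla R_{a_t}(x_t)=\mu_t$. $\square$

## Appendix B. Limits of the domain assumption

This appendix is not needed for the proof. It shows that condition (iii) cannot be deleted. The example uses $\alpha=0$, so it applies equally to Theorem 4.9 of Li et al. (2022) if their assumption is read for distinct indices only.

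**Theorem B.1.** *There is a smooth, regular and commuting pair $(g,h)$ satisfying (i) and (ii), together with an initialization, for which no Legendre function $R_0$ satisfies Eq. (3) with $\alpha=0$ for all linear losses.*

Proof. For $u,v>0$ and $c=(3+\mathrm i\sqrt3)/2$, let

$$q(u,v)=\frac{v^3}{2u}+\frac{u^3}{2v},\qquad \Psi(u,v)=(z_1,z_2)=\big(u^{1-c}v^{c},\ u^{c}v^{1-c}\big)\in\mathbb C^2=\mathbb R^4.$$

The values $|z_1|^2=v^3/u$ and $|z_2|^2=u^3/v$ determine $(u,v)$ smoothly, so $\Psi$ is an embedding. From $|1-c|^2=1$, $|c|^2=3$ and $\operatorname{Re}(\bar c(1-c))=-3/2$, we get

$$|dz_1|^2=\frac{v^3}{u^3}\,du^2-3\,\frac{v^2}{u^2}\,du\,dv+3\,\frac vu\,dv^2.$$

This is the Hessian form of $v^3/(2u)$. By symmetry, the metric induced by $\Psi$ is $\nabla^2q$.

Let $M=\Psi((0,\infty)^2)\times\mathbb R\subset\mathbb R^5$, with coordinates $(u,v,y)$. Define $h=y$ and

$$g=(\partial_uq,\partial_vq)=\frac12\Big(\frac{3u^2}{v}-\frac{v^3}{u^2},\ \frac{3v^2}{u}-\frac{u^3}{v^2}\Big).$$

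In the metric $\nabla^2q+dy^2$, the gradients $X_1,X_2,X_3$ are the three coordinate fields. They are linearly independent and commute, and their flows translate the coordinates, so (ii) holds. A flow ends only when one of $u,v$ tends to $0$ with the other fixed. Then $\|\Psi\|^2=2q\to\infty$, so (i) holds.

Start at the point with coordinates $(1,1,0)$, and suppose that $R_0$ exists. For any $u,v>0$, the loss $f(x)=(1-u)x_1+(1-v)x_2$ drives the flow to $(u,v,0)$ at time $1$. Integrating Eq. (3) gives

$$\nabla R_0(g(u,v))=(u,v)+b\qquad\text{for all }u,v>0,$$

with a constant $b\in\mathbb R^2$. As $s\downarrow0$,

$$g(s,s)=(s,s)\to(0,0),\qquad g(s^3,s^2)=\tfrac12\big(3s^4-1,\ 3s-s^5\big)\to\big(-\tfrac12,0\big),$$

and $\nabla R_0\to b$ along both curves. Since the gradients stay bounded, both limit points lie in $\operatorname{int}\operatorname{dom}R_0$. The gradient of a differentiable convex function is continuous there, so it equals $b$ at two distinct points. This contradicts strict convexity. $\square$
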